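# How many extreme value indices can the multiplier bootstrap test?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Zhou test $p$ extreme value indices with the largest standardized error of $p$ Hill estimators, each using the top $k$ of $n$ observations. Their theory for the Gaussian multiplier bootstrap assumes $\log^7p=o(k)$. We ask how far this can be relaxed.

Suppose that the bias is negligible, $\log k=O(\log p)$, $(k/n)(\log p\log\log p)^2\to0$ and $\log n\ge(\log\log p)^3$. We prove that the test for prespecified indices has asymptotically exact size under every extreme value copula if and only if
$$\log^3p\cdot\log\min(n,p)=o(k).$$
If the copula is unrestricted and the margins are only assumed to be Pareto in the tail, no procedure estimates the null quantile consistently once $\log^4p$ is of order $k$. Finally, we give an example in which their bootstrap test for equal indices has size tending to one, contrary to their Theorem 6.

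## 1 Introduction

Models for joint tail risk often take the extreme value indices of the margins to be known or equal. Checking this is hard when there are many margins, because each contributes only its few largest observations. Chen and Zhou (2026), henceforth CZ, gave tests in which the logarithm of the dimension may grow like a power of this effective sample size. We ask how large that power can be.

Let $X_i=(X_i^{(1)},\dots,X_i^{(p)})$, $i=1,\dots,n$, be independent copies of a vector $X$ whose law may depend on $n$. Its margins $F_j$ are continuous and have extreme value indices $\gamma_j>0$. The hypotheses are
$$H_0:\ \gamma_j=\gamma_j^0\ \text{ for all } j,\qquad\qquad H_0^*:\ \gamma_1=\dots=\gamma_p .$$
To allow strong tail dependence, CZ calibrate a maximum of Hill estimators by a Gaussian multiplier bootstrap. They assume $\log^7p=o(k)$ and $\log^5n=o(k)$.

Our main result concerns the test for $H_0$ under extreme value copulas. Under the side conditions in the abstract, the exact requirement is $\log^3p\,\log\min(n,p)=o(k)$. Necessity comes from a max-linear model in which the bootstrap magnifies rare large observations. The full sample size enters because a larger sample offers larger multipliers. Two further examples show what no calibration can achieve under arbitrary dependence, and that the bootstrap test for $H_0^*$ can fail even when $p=n$.

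For sums of bounded vectors, Chernozhukov, Chetverikov, Kato and Koike (2026) proved Gaussian approximation over rectangles when $\log^3p=o(n)$, for any covariance matrix, and gave matching lower bounds. We use their theorem. Chernozhukov and Chetverikov (2026) validate multiplier tests for bounded sums with dimension exponent $1/5$ in general, and $1/3$ when correlations stay away from one.

These results do not settle our question, because the Hill estimator has a random threshold. Replacing it by a fixed one leaves a Bahadur–Kiefer remainder (Kiefer, 1967), and bounding all $p$ remainders requires $\log^5p=o(k)$. This is the method of CZ. Bücher, Choi, Effertz and Volgushev (2026) reach the same exponent for empirical tail dependence functions. We pass it by linearizing the maximum without linearizing each coordinate.

Section 2 treats $H_0$ and Section 3 treats $H_0^*$. The proofs are in the Supplementary Material.

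We always assume that $p\to\infty$, $k\to\infty$, $k/n\to0$ and, as CZ do, $\log k=O(\log p)$. We use the same $k$ in every coordinate, whereas CZ let it vary. The level $\alpha\in(0,1)$ is fixed. We write $L=\log p$, "w.h.p." means with probability tending to one, and $C$ is a constant that may change from line to line.

## 2 Test for $H_0$

Let $X_{1,n}^{(j)}\le\dots\le X_{n,n}^{(j)}$ be the order statistics of coordinate $j$. For multipliers $\xi=(\xi_1,\dots,\xi_n)$ independent of the data, put
$$R_{ij}=\Big(\frac1{\gamma_j^0}\log\frac{X_i^{(j)}}{X_{n-k,n}^{(j)}}-1\Big)\mathcal I\big(X_i^{(j)}>X_{n-k,n}^{(j)}\big),\qquad T(\xi)=\max_{j\le p}\Big|\frac1{\sqrt k}\sum_{i=1}^n\xi_iR_{ij}\Big|.$$
Taking $\xi_i=1$ gives the test statistic $T=\max_j\sqrt k\,|\hat\gamma_j/\gamma_j^0-1|$, where $\hat\gamma_j$ is the Hill estimator. Its distribution function is denoted by $F_T$.

Taking independent $N(0,1)$ multipliers gives the bootstrap statistic $T^B$. The test rejects when $T\ge c_\alpha^B$, the conditional $1-\alpha$ quantile of $T^B$ given the data.

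With $U_j(t)=F_j^{\leftarrow}(1-1/t)$, we control the bias as follows.

**(A)** We have $U_j(n/(2k))>0$ for all $j$, and
$$b_n:=\max_j\ \sup_{t\ge n/(2k),\ x\ge1}\Big|\frac1{\gamma_j}\log\frac{U_j(tx)}{U_j(t)}-\log x\Big|=o\big((k\log p)^{-1/2}\big).$$

The second order and bias conditions of CZ deliver this bound when the $\gamma_j$ stay away from zero and the second order parameters are bounded.

### 2.1 Test under max-stable tail dependence

We use one condition on the dependence and one on the growth of $p$.

**(E)** The vector $X$ can be coupled with a max-stable vector $Z$ with unit Fréchet margins so that
$$\max_j\ \sup_{0<v\le2k/n}\Pr\Big(\{1-F_j(X^{(j)})<v\}\,\triangle\,\{1/Z^{(j)}<v\}\Big)\le\epsilon_n\frac kn,$$
where $\epsilon_n\ge k/n$ and $\epsilon_n(\log p\log\log p)^2\to0$.

**(G)** $\ \log^3p\,\{\log\min(n,p)+(\log\log p)^3\}=o(k)$.

Condition (E) imposes no sparsity, smoothness or nondegeneracy on $Z$. If $X$ has an extreme value copula, the choice $Z^{(j)}=-1/\log F_j(X^{(j)})$ gives the displayed bound with $\epsilon_n=2k/n$. Examples are the independence, Gumbel, max-linear and Hüsler–Reiss copulas.

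**Theorem 1.** *Assume (A), (E) and (G). Under $H_0$, $F_T(c_\alpha^B)\to1-\alpha$ in probability and*
$$\Pr(T\ge c_\alpha^B)\to\alpha .$$
*With Rademacher multipliers, the same holds when (G) is replaced by*
$$\log^3p\,(\log\log p)^2=o(k).\tag{1}$$

The first term in (G) cannot be reduced.

**Theorem 2.** *Suppose that $\liminf k^{-1}\log^3p\,\log\min(n,p)>0$. There are null distributions with standard Pareto margins and a max-linear copula for which the Gaussian multiplier test satisfies*
$$\limsup\Pr(T\ge c_\alpha^B)<\alpha .$$
*If $k^{-1}\log^3p\,\log\min(n,p)\to\infty$, the rejection probability tends to zero.*

In this example $T$ fluctuates on the scale $L^{-1/2}$. Some coordinates contain a shock whose log-excess is of order $L$, which moves $T$ by $O(L/\sqrt k)$. The bootstrap maximum pairs such a shock with a multiplier of order $\sqrt{\log\min(n,p)}$, so the critical value is too large.

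Combining the two theorems, and passing to a subsequence for necessity, gives the threshold.

**Corollary 1.** *Suppose that $(k/n)(\log p\log\log p)^2\to0$ and $\log n\ge(\log\log p)^3$. The size of the Gaussian multiplier test tends to $\alpha$ for every sequence of null distributions satisfying (A) and having an extreme value copula if and only if $\log^3p\,\log\min(n,p)=o(k)$.*

**Remark 1.** Let $k\asymp n^\eta$ with $0<\eta\le3/5$, and let $\log p\asymp k^s$ with $s>0$. Under (A), Theorem 1 covers every extreme value copula when $s<1/3$, and Theorem 2 applies when $s\ge1/3$. CZ require $s<1/7$. If instead $n\ge p$, the condition in Corollary 1 becomes $\log^4p=o(k)$. When $\log n<(\log\log p)^3$, our necessary and sufficient conditions differ by a factor of order at most $(\log\log p)^2$, and we do not close that gap.

The main step towards Theorem 1 is a linearization. Put
$$E_{ij}=\log\frac{k}{n\{1-F_j(X_i^{(j)})\}},\qquad G(y)=(y-1)\mathcal I(y>0),\qquad \widetilde T(\xi)=\max_j\Big|\frac1{\sqrt k}\sum_i\xi_iG(E_{ij})\Big|.$$

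**Proposition 1.** *Assume $H_0$, (A) and (E). Then $T(\xi)-\widetilde T(\xi)=o_P(L^{-1/2})$ holds under (1) for $\xi_i=1$ and for Rademacher multipliers, and under (G) for Gaussian multipliers.*

The random thresholds are off by at most a multiple of $\delta=\sqrt{L/k}$. A union bound limits the effect on the coordinates to $O(\sqrt{\delta L})$, which is $o(L^{-1/2})$ only if $L^5=o(k)$. We show that the maximum moves by only about $\sqrt{\delta\log(1/\delta)}$. The reason is a symmetry of max-stable laws: raising all thresholds while enlarging the sample preserves the law of the underlying Poisson process.

### 2.2 Test under general dependence

If $\log^5p=o(k)$, the union bound suffices and Theorem 1 holds without (E); see the end of Section A.3. From $\log p\asymp k^{1/4}$ onwards, (E) cannot simply be dropped, however the critical value is computed. We measure accuracy through $F_T$, since the size alone can be made exact by tossing a coin.

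**Theorem 3.** *Suppose that $\liminf k^{-1}\log^4p>0$. There are $\eta>0$ and two sequences of null distributions $P_0,P_1$, with all $\gamma_j=1$ and $b_n=0$, such that for all large $n$ every statistic $\hat c$, randomized or not, satisfies*
$$\max_{h=0,1}P_h\big(|F_T(\hat c)-(1-\alpha)|>\eta\big)\ge\tfrac1{100}.$$
*Here $F_T$ is computed under $P_h$. For statistics that use only the ranks and the ratios among the $2k$ largest values of each coordinate, the margins can be taken to be standard Pareto.*

The last class contains the multiplier bootstrap with any multipliers. Under arbitrary dependence, the best attainable exponent therefore lies between $1/5$ and $1/4$. We do not determine it.

## 3 Test for equal extreme value indices

For $H_0^*$, CZ replace each $\gamma_j^0$ by $\bar\gamma=p^{-1}\sum_j\hat\gamma_j$, both in $T$ and in $T^B$. Write $T_*$ and $c_{\alpha,*}^B$ for the resulting statistic and critical value.

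**Theorem 4.** *Suppose that $\log^4p=o(k)$. Let the first $m=\lfloor\sqrt p\rfloor$ coordinates be independent standard Pareto variables, and let all the others equal one further independent standard Pareto variable. Then $H_0^*$ holds, but $\Pr(T_*\ge c_{\alpha,*}^B)\to1$.*

With $p=n$ and $k=\lfloor\sqrt n\rfloor$, this model meets every assumption of Theorem 6 in CZ, which asserts that the limit is $\alpha$. The last display of their proof uses $\sqrt k(\bar\gamma-\gamma_j)=o_P(L^{-1/2})$. They establish this only under their sparsity condition, and it fails here. The example does not affect their Gumbel test for $H_0^*$.

# Supplementary Material

## A Proof of Theorem 1

We treat constant, Rademacher and Gaussian multipliers together. In the first two cases let $B=B'=1$. In the Gaussian case let $B=\sqrt{8\log L}$ and $B'=C_0\sqrt{\log\min(n,p)}$, with $C_0$ a large constant. Put $M=3\log L$. In each case the growth condition gives $B\le B'$ and
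$$L^3(B'^2+B^2M^2)=o(k).\tag{2}$$

Define
$$\zeta_i=\xi_i\mathcal I(|\xi_i|\le B),\qquad g(y)=\{\min(y,M)-1+e^{-M}\}\mathcal I(y>0).$$
Then $|g|\le M$, $\int g(y)e^{-y}dy=0$, and $\int g(y)^2e^{-y}dy$ is at most one and tends to one. For $|t|\le1$,
$$|g(y)-g(y-t)|\le1,\qquad\int\{g(y)-g(y-t)\}^2e^{-y}dy\le C|t|.\tag{3}$$

Let $\mathcal G=k^{-1}\mathbb Z\cap[-\frac12,\frac12]$, and put
$$\bar N_j(a)=\sum_i\mathcal I(E_{ij}>a),\qquad\bar S_j(a)=\frac1{\sqrt k}\sum_i\zeta_i\,g(E_{ij}-a).$$
Note that $\Pr(E_{ij}>a)=(k/n)e^{-a}$ for $a\ge-1$. Let $\hat a_j$ be the $(k+1)$th largest of $E_{1j},\dots,E_{nj}$, and let $a_j=\lfloor k\hat a_j\rfloor/k$. Proposition 1 is the combination of two lemmas.

**Lemma 1.** *Assume $H_0$, (A) and (2). W.h.p., $|a_j|\le C\delta$ and $|\bar N_j(a_j)-k|\le CL$ for all $j$. Moreover,*
$$T(\xi)=\max_j|\bar S_j(a_j)|+o_P(L^{-1/2}),\qquad\widetilde T(\xi)=\max_j|\bar S_j(0)|+o_P(L^{-1/2}).$$

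**Lemma 2.** *If (E) also holds, then $\max_j|\bar S_j(a_j)|=\max_j|\bar S_j(0)|+o_P(L^{-1/2})$.*

### A.1 Preliminary lemmas

A sum of independent centered variables $Y_i$ has *type $(V,K)$* if $\sum_i\mathbb E|Y_i|^r\le r!\,VK^{r-2}$ for all integers $r\ge2$. We use the same term for a compensated Poisson sum $\sum_xf(x)-\int f\,d\mu$ with $\int|f|^rd\mu\le r!\,VK^{r-2}$. For such a variable $Y$, Bernstein's inequality gives
$$(\mathbb E|Y|^L)^{1/L}\le C(\sqrt{VL}+KL).\tag{4}$$
The largest absolute value among $p^{O(1)}$ variables satisfying (4) is therefore at most $C(\sqrt{VL}+KL)$, both in expectation and w.h.p. This covers maxima over $j$ and over pairs of points of $\mathcal G$.

The next lemma bounds the effect of moving all points of a Poisson process by the effects of moving one. It is in the spirit of the metric type inequalities of Mendel and Naor (2007). We write $\Pi+x$ for the configuration $\Pi$ with the point $x$ added, and $\nabla_x\Phi(\Pi)=\Phi(\Pi+x)-\Phi(\Pi)$.

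**Lemma 3.** *Let $\Pi$ be a Poisson process with $\sigma$-finite intensity $\mu$, and let $\tau$ be an invertible $\mu$-preserving map. If $\mathbb E\Phi(\Pi)^2<\infty$ and $\nabla_x\Phi$ is bounded, then*
$$\mathbb E\{\Phi(\tau\Pi)-\Phi(\Pi)\}^2\le\sum_{m\ge1}\frac1{m^2}\,\mathbb E\int\{\Phi(\Pi+\tau^mx)-\Phi(\Pi+x)\}^2\mu(dx).$$

*Proof.* Let $f_r(x_1,\dots,x_r)=\mathbb E\nabla_{x_1}\cdots\nabla_{x_r}\Phi(\Pi)$. The Fock space isometry (Last and Penrose, 2011, Theorem 1.1) states that
$$\mathbb E\Phi(\Pi)^2=\sum_{r\ge0}\frac1{r!}\|f_r\|^2_{L^2(\mu^r)}$$
for every square integrable functional.

Let $\mathsf U_i$ compose the $i$th argument with $\tau$. These are commuting unitary operators. Since $\tau\Pi$ has the law of $\Pi$, the left side of the lemma equals
$$\sum_{r\ge1}\frac1{r!}\|(1-\mathsf U_1\cdots\mathsf U_r)f_r\|^2 .$$
Apply the isometry to $\nabla_{\tau^mx}\Phi-\nabla_x\Phi$ and use the symmetry of $f_r$. The $m$th expectation on the right side then equals
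$$\sum_{r\ge1}\frac1{r!}\sum_{i=1}^r\|(1-\mathsf U_i^m)f_r\|^2 .$$

For $|z|=1$, the Fourier series of $|\sin|$ gives $|1-z|=\frac4\pi\sum_{m\ge1}|1-z^m|^2/(4m^2-1)$. Hence, for $z_1,\dots,z_r$ on the unit circle,
$$|1-z_1\cdots z_r|^2\le2\sum_i|1-z_i|\le\sum_{m\ge1}\frac1{m^2}\sum_i|1-z_i^m|^2 .$$
Integrate this against the joint spectral measure of $\mathsf U_1,\dots,\mathsf U_r$ at $f_r$, and sum over $r$ with weights $1/r!$. ∎

### A.2 Proof of Lemma 1

By (4), w.h.p. $|\bar N_j(a)/k-e^{-a}|\le C\delta$ for all $j$ and $a\in\mathcal G$, and each grid cell contains at most $CL$ of $E_{1j},\dots,E_{nj}$. This proves the first assertion.

By (A), we then have $R_{ij}=G(E_{ij}-\hat a_j)+r_{ij}$ with $|r_{ij}|\le b_n\mathcal I(E_{ij}>\hat a_j)$. For bounded multipliers, the $r_{ij}$ change $T(\xi)$ by at most $\sqrt k\,b_n$. For Gaussian multipliers, conditioning on the data shows that they change it by $O_P(\sqrt L\,b_n)$. Both are $o_P(L^{-1/2})$.

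Only rows with $\max_jE_{ij}>-\frac12$ matter, and their expected number is at most $\min(n,2kp)$. If $C_0$ is large, w.h.p. all of them have $|\xi_i|\le B'$. We may thus replace $\xi_i$ by $\xi_i'=\xi_i\mathcal I(|\xi_i|\le B')$.

Replacing $\hat a_j$ by $a_j$ changes $k$ summands by at most $B'/k$ each, and at most $CL$ others by at most $B'$ each. The cost is $CB'L/\sqrt k=o(L^{-1/2})$.

Finally, write $\xi_i'G-\zeta_ig=(\xi_i'-\zeta_i)G+\zeta_i(G-g)$. We have
$$\mathbb E(\xi_i'-\zeta_i)^2\le CL^{-3},\qquad\int|G|^re^{-y}dy\le r!,\qquad\int|G-g|^re^{-y}dy\le2\,r!\,L^{-3}.$$
Evaluated at $E_{ij}-a$ and summed over $i$, each of the two terms has type $(CkL^{-3},B')$. After division by $\sqrt k$, both are $O_P(L^{-1}+B'L/\sqrt k)=o_P(L^{-1/2})$, uniformly in $j$ and $a\in\mathcal G$. Take $a=a_j$ and $a=0$. ∎

### A.3 Proof of Lemma 2

Condition on the multipliers. We may assume that $n^{-1}\sum_i\zeta_i^2\le2$, and all bounds below are uniform over such $\zeta$. By (E) and (2), we can choose $w_0$ with
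$$kw_0\in\mathbb N,\qquad\epsilon_n+B^2L/k=o(w_0),\qquad w_0=o(L^{-2}).$$

**Step 1: a Poisson model.** By the spectral representation (de Haan and Ferreira, 2006, Chapter 6), there is a random vector $\Theta\ge0$ with $\mathbb E\Theta_j=1$ and $\Pr(Z\le y)=\exp(-\mathbb E\max_j\Theta_j/y_j)$.

Let $\Pi$ be a Poisson process of points $x=(z,\theta,i,u)$ in $\mathbb R\times[0,\infty)^p\times\{1,\dots,n\}\times(0,\infty)$, with intensity
$$\mu=\frac kn\,e^{-z}dz\otimes\Pr(\Theta\in d\theta)\otimes\text{counting measure}\otimes du .$$
This measure is preserved by the flow $\tau_t(z,\theta,i,u)=(z-t,\theta,i,ue^{-t})$.

Write $x_j=z+\log\theta_j$. Let $Z_i^{(j)}$ be the maximum of $(n/k)e^{x_j}$ over points with label $i$ and $u\le1$. The $Z_i$ are independent copies of $Z$. Given $\Pi$, draw the $X_i$ independently from the conditional laws of $X$ given $Z=Z_i$. Define
$$N_j(a)=\sum_{x\in\Pi,\,u\le1}\mathcal I(x_j>a),\qquad S_j(a)=\frac1{\sqrt k}\sum_{x\in\Pi,\,u\le1}\zeta_i\,g(x_j-a).$$

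For $a\ge-\frac12$, the contribution $\nu$ of label $i$ to $N_j(a)$ is Poisson with mean $v=(k/n)e^{-a}$, and $\{\nu\ge1\}=\{1/Z_i^{(j)}<v\}$. Also $\mathbb E(\nu-1)_+^r\le C\,r!\,v^2$. By (E), the centered variable $d_{ij}(a)=\mathcal I(E_{ij}>a)-\nu$ therefore satisfies $\mathbb E|d_{ij}(a)|^r\le C^rr!\,\epsilon_nk/n$.

Thus $\sum_id_{ij}(a)$ has type $(C\epsilon_nk,C)$, and $\sum_i\zeta_id_{ij}(a)$ has type $(C\epsilon_nk,CB)$. Since
$$g(y)=\int_0^M\mathcal I(y>s)\,ds-(1-e^{-M})\mathcal I(y>0),$$
(4) and Minkowski's inequality show that w.h.p., for all $j$ and $a\in\mathcal G$,
$$\begin{aligned}|\bar N_j(a)-N_j(a)|&\le C(\sqrt{\epsilon_nkL}+L)=o(kw_0),\\ |\bar S_j(a)-S_j(a)|&\le CM\big(\sqrt{\epsilon_nL}+BL/\sqrt k\big)=o(L^{-1/2}).\end{aligned}\tag{5}$$

**Step 2: windows of thresholds.** Put $D_j^0(a)=e^{-a}-1$ and $D_j^1(a)=N_j(a)/k-1$. These measure the distance from $a$ to the true and to the empirical threshold. For $\iota\in\{0,1\}$, let
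$$\mathcal M^\iota(w)=\max\{|S_j(a)|:\ j\le p,\ a\in\mathcal G,\ |D_j^\iota(a)|\le w\}.$$
We shall prove that, for every constant $C_1$,
$$\mathcal M^\iota(C_1\delta)\le\mathcal M^\iota(2w_0)+o_P(L^{-1/2}).\tag{6}$$

By (2)–(4), the following event $\mathcal A$ holds w.h.p.: for all $j$ and $a,a'\in\mathcal G$,
$$|D_j^1(a)-D_j^0(a)|\le C\delta,\qquad|S_j(a)|\le C\sqrt L,\qquad\frac1k\sum_{x\in\Pi,\,u\le1}\zeta_i^2g(x_j-a)^2\le C,\tag{7}$$
$$|S_j(a)-S_j(a')|\le C\sqrt{L|a-a'|}+CBL/\sqrt k,$$
$$|D_j^1(a)-D_j^1(a')-(e^{-a}-e^{-a'})|\le\tfrac12|e^{-a}-e^{-a'}|+CL/k .$$

On $\mathcal A$, each $D_j^\iota$ changes sign on $\mathcal G$ and has steps of size at most $CL/k$. So each $j$ has a grid point with $|D_j^\iota|\le w_0$. The last two displays also give
$$|S_j(a)-S_j(a')|\le C\sqrt{L\big(|D_j^\iota(a)|+|D_j^\iota(a')|+w_0\big)}.\tag{8}$$

Fix $\iota$ and drop it from the notation. For $w\in\{w_0,2w_0,4w_0,\dots\}$ with $w\le C_1\delta$, define
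$$\Phi(\Pi)=\max_{j\le p,\ a\in\mathcal G}\Big\{|S_j(a)|-\sqrt k\,\big(|D_j(a)|-w\big)_+\Big\}.$$
Suppose that $d=|D_j(a)|>2w$. The penalty is then at least $\sqrt k\,d/2$, while (8) gives $|S_j(a)|\le\mathcal M(w_0)+C\sqrt{Ld}$. Since $kw_0/L\to\infty$, the penalty exceeds $C\sqrt{Ld}$. Hence
$$\Phi(\Pi)\le\mathcal M(2w)\quad\text{on }\mathcal A.\tag{9}$$

**Step 3: the flow hardly changes $\Phi$.** For real $t$, put
$$\mathcal E(t)=\mathbb E\int\{\Phi(\Pi+x)-\Phi(\Pi+\tau_tx)\}_+^2\,\mu(dx)=\mathbb E\sum_{x\in\Pi}\{\Phi(\Pi)-\Phi(\Pi-x+\tau_tx)\}_+^2 .$$
The second equality is the Mecke formula.

Let $\chi_{ja}(x)=\mathcal I(x_j>a,u\le1)$, $\phi_{ja}(x)=\zeta_ig(x_j-a)\mathcal I(u\le1)$, and
$$\Delta_{ja}=|\phi_{ja}-\phi_{ja}\circ\tau_t|+|\chi_{ja}-\chi_{ja}\circ\tau_t| .$$
Then $\Delta_{ja}\le3BM$ and $\int\Delta_{ja}^2d\mu\le Ck\min(|t|,1)$. The integral bound follows from (3) when $|t|\le1$, and from the invariance of $\mu$ otherwise.

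As in the usual Efron–Stein argument for suprema, bound $\Phi(\Pi-x+\tau_tx)$ from below using the pair $(j,a)$ that attains $\Phi(\Pi)$. Together with (4), this gives
$$\mathcal E(t)\le\frac1k\,\mathbb E\max_{j,a}\sum_{x\in\Pi}\Delta_{ja}(x)^2\le C\{\min(|t|,1)+B^2M^2\delta^2\}.$$

By invariance of $\mu$, the $m$th expectation in Lemma 3 with $\tau=\tau_t$ equals $\mathcal E(mt)+\mathcal E(-mt)$. Therefore, for $|t|\le4w$,
$$\mathbb E\{\Phi(\tau_t\Pi)-\Phi(\Pi)\}^2\le C\{w\log(1/w)+B^2M^2\delta^2\}.\tag{10}$$

**Step 4: halving the window.** Let $\mathcal F$ be generated by the points with $u\le1$, with their $u$-coordinates erased. Then $\mathcal A\in\mathcal F$. Given $\mathcal F$, the erased coordinates are independent and uniform, and the points with $u>1$ form an independent Poisson process.

On $\mathcal A$, choose an $\mathcal F$-measurable pair $(J,a)$ attaining $\mathcal M(4w)$, and put $d=D_J(a)$. Choose $t\in\{0,\pm w,\dots,\pm4w\}$ with $|d+t|\le w/2$. By (7), $|a|\le C\delta$, so $a-t\in\mathcal G$.

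Let $S'$ and $D'$ be the values of $S_J(a-t)$ and $D_J(a-t)$ computed from $\tau_t\Pi$. Then
$$S'=\frac1{\sqrt k}\sum_{x\in\Pi,\,u\le e^t}\zeta_i\,g(x_J-a).$$
For $t<0$ this is an independent thinning of $S_J(a)$. For $t>0$ it adds an independent centered sum. Using (7),
$$\mathbb E(S'\mid\mathcal F)=\min(1,e^t)S_J(a),\qquad\operatorname{Var}(S'\mid\mathcal F)\le Cw .$$

Likewise $\operatorname{Var}(D'\mid\mathcal F)\le Cw/k$. The conditional mean of $D'$ is $d+(e^t-1)e^{-a}$ if $\iota=1$ and $t>0$, and $e^t(1+d)-1$ otherwise. In both cases it equals $d+t+O(w\delta)$, which lies in $[-w,w]$.

It follows that $\Phi(\tau_t\Pi)\ge\mathcal M(4w)-\rho$, where
$$\rho=4w|S_J(a)|+|S'-\mathbb E(S'\mid\mathcal F)|+\sqrt k\,|D'-\mathbb E(D'\mid\mathcal F)| .$$
Since $wL\le C_1\delta L\to0$, we have $\mathbb E(\rho\mid\mathcal F)\le C\sqrt w$. The random shift $t$ takes only nine values, so (9) gives, on $\mathcal A$,
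$$0\le\mathcal M(4w)-\mathcal M(2w)\le\rho+\sum_{m=-4}^4|\Phi(\tau_{mw}\Pi)-\Phi(\Pi)| .$$

Take expectations, apply (10), and sum over the $O(\log k)$ dyadic values of $w$. This yields
$$\mathbb E\big[\{\mathcal M(C_1\delta)-\mathcal M(2w_0)\}_+\,\mathcal I(\mathcal A)\big]\le C\big\{\sqrt{\delta\log(1/\delta)}+BM\delta\log k\big\}.$$
By (2), $\delta L\log L\to0$, and hence $L\delta\log(1/\delta)\to0$. Also $\sqrt L\,BM\delta\log k\le Ck^{-1/6}\log^{5/2}k\to0$. This proves (6).

**Step 5: conclusion.** By Lemma 1, (5) and (7), there is $C_1$ such that w.h.p., for all $j$,
$$|D_j^0(a_j)|\le C_1\delta,\qquad D_j^0(0)=0,\qquad|D_j^1(0)|\le C_1\delta,\qquad|D_j^1(a_j)|\le w_0 .$$
Apply (6) and then (8), recalling that $\sqrt{Lw_0}=o(L^{-1/2})$. We obtain
$$\max_j|S_j(a_j)|\le\mathcal M^0(C_1\delta)\le\max_j|S_j(0)|+o_P(L^{-1/2}),$$
$$\max_j|S_j(0)|\le\mathcal M^1(C_1\delta)\le\max_j|S_j(a_j)|+o_P(L^{-1/2}).$$
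By (5), the same comparisons hold for $\bar S_j$. ∎

If $L^5=o(k)$, then (3) and (4) give directly
$$\max_j|\bar S_j(a_j)-\bar S_j(0)|=O_P\big(\sqrt{L\delta}+BL/\sqrt k\big)=o_P(L^{-1/2}).$$
In that range (E) is not needed.

### A.4 Completion of the proof

We use two known results.

- Let independent centered vectors in $\mathbb R^d$ have all coordinates bounded by $b$, and let their sum have unit variances. The probability that the sum lies in any rectangle differs by at most $Cb\log^{3/2}(ed)$ from that for the Gaussian vector with the same covariance (Chernozhukov et al., 2026, Theorem 1).
- For a centered Gaussian vector $W$ in $\mathbb R^d$ with variances at least $1/2$, the distribution function of $\|W\|_\infty$ is $C\sqrt{\log(ed)}$-Lipschitz. This is Nazarov's inequality (Chernozhukov, Chetverikov and Kato, 2017, Lemma A.1).

Let $W\sim N(0,\Sigma)$ with $\Sigma_{jl}=(n/k)\mathbb E\,g(E_{1j})g(E_{1l})$, and let $F_W$ be the distribution function of $\|W\|_\infty$. Lemmas 1 and 2 with $\xi_i=1$, together with these two results, give $\sup_t|F_T(t)-F_W(t)|\to0$.

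For the bootstrap we use the two-copy device of Hoeffding (1952). Let $\xi^\dagger$ be an independent copy of $\xi$. The vectors $k^{-1/2}(\zeta_ig(E_{ij}),\zeta_i^\dagger g(E_{ij}))_{j\le p}$ are independent, centered and bounded by $BM/\sqrt k$. Their sum has covariance $\mathbb E\zeta_1^2\cdot\operatorname{diag}(\Sigma,\Sigma)$.

The factor $\mathbb E\zeta_1^2=1-O(L^{-3})$ changes the Gaussian maxima by $o_P(L^{-1/2})$. The same argument therefore gives, uniformly in $t$,
$$\Pr\{T(\xi)\le t\}=F_W(t)+o(1),\qquad\Pr\{T(\xi)\le t,\ T(\xi^\dagger)\le t\}=F_W(t)^2+o(1).$$
These are the first two moments of $\hat F(t)=\Pr\{T(\xi)\le t\mid\text{data}\}$. Hence $\sup_t\mathbb E\{\hat F(t)-F_W(t)\}^2\to0$.

For small $\eta>0$, choose $t^\pm$ with $F_W(t^\pm)=1-\alpha\pm\eta$. Then $t^-\le c_\alpha^B\le t^+$ w.h.p. Letting $\eta\downarrow0$ gives both conclusions. ∎

## B Proof of Theorem 2

For an integer $q\to\infty$, write
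$$\Lambda=\log q,\qquad x_q(y)=(2\Lambda-\log\Lambda+y)^{1/2},\qquad\Psi(y)=\exp(-\pi^{-1/2}e^{-y/2}).$$
If $\Gamma_1,\dots,\Gamma_q$ are independent standard normal variables, then
$$\Pr\{\max_c|\Gamma_c|\le x_q(y)\}\to\Psi(y).\tag{11}$$
By Cramér's theorem (Petrov, 1975, Chapter VIII), both tails of a standardized sum of $k$ standard exponential variables are asymptotic to the normal tail at points $o(k^{1/6})$. Thus (11) also holds for independent sums of this kind when $\Lambda^3=o(k)$.

**The example.** Put $\lambda=\log\min(n,q)$ and $\psi=\Lambda^3\lambda/k$. Take the largest $q\le\sqrt p$ for which $\psi\le\sqrt{\log k}$. Then $\liminf\psi>0$, and $\psi\to\infty$ in the second case of the theorem. Since $\psi\le\Lambda^4/k$,
$$k=O(\Lambda^4)=q^{o(1)},\qquad\lambda\ge\log k\ \text{ eventually},\qquad\Lambda^3/k=\psi/\lambda\to0 .$$

Let $\beta=q^{-1/4}$. Take independent variables $V_1,\dots,V_q$ with distribution function $1-1/x$, and $Q_1,\dots,Q_q$ with distribution function $(1-1/x)^\beta$, for $x\ge1$. With $F(x)=(1-1/x)^{1+\beta}$, set
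$$X^{(c,d)}=\frac1{1-F(\max(V_c,Q_d))},\qquad1\le c,d\le q .$$
The remaining $p-q^2$ coordinates repeat $X^{(1,1)}$.

The margins are standard Pareto. The increasing map $x\mapsto-1/\log(1-1/x)$ turns the $V_c$ and $Q_d$ into Fréchet variables of shape one, so the copula is max-linear.

The logarithms of $X^{(c,d)}$ and $\max(V_c,Q_d)$ differ by at most $\beta$. As in Section A.2, we may compute $T$ and $T^B$ from the latter, at a cost of $O_P(\beta\sqrt k)=o_P(\Lambda^{-1/2})$.

**The independent part.** Let $I_c$ be the set of the $k$ rows in which $V_{ic}$ is largest, and let $R_{ic}$ be the residuals computed from that column. Put
$$\Gamma_c=k^{-1/2}\sum_iR_{ic},\qquad\Gamma_c^*=k^{-1/2}\sum_i\xi_iR_{ic}.$$
Given $I_c$, the variables $R_{ic}+1$, $i\in I_c$, are independent standard exponentials. Thus the $\Gamma_c$ satisfy (11).

Given the data, the $\Gamma_c^*$ are Gaussian with covariances $\sigma_{cc'}=k^{-1}\sum_iR_{ic}R_{ic'}$. W.h.p. all $|R_{ic}|\le3\Lambda$. The sub-Gaussian lower tail bound for sums of nonnegative variables gives $\min_c\sigma_{cc}\ge1-C\sqrt{\Lambda/k}=1-o(1/\Lambda)$ w.h.p.

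For $c\ne c'$, condition on column $c$ and on $I_{c'}$. Then $k\sigma_{cc'}$ has type $(k\sigma_{cc},\max_i|R_{ic}|)$. By (4) with $\Lambda$ in place of $L$, w.h.p. all correlations are bounded in absolute value by
$$r=C\big(\sqrt{\Lambda/k}+\Lambda^2/k\big)=o(1/\Lambda).$$

We now use the normal comparison inequality (Leadbetter, Lindgren and Rootzén, 1983, Section 11.1). For $q$ standard normal variables with absolute correlations at most $r\le\frac12$, the probability of $[-x,x]^q$ differs from its value under independence by at most $Cq^2re^{-x^2/(1+r)}$. At $x=x_q(y+o(1))$ this is $O(r\Lambda)=o(1)$. Therefore
$$\Pr\{\max_c|\Gamma_c^*|\le x_q(y)\mid\text{data}\}\le\Psi(y)+o_P(1).\tag{12}$$

**The shocks.** Put $e_{ic}=\log(kV_{ic}/n)$ and $f_{id}=\log(kQ_{id}/n)$. Call $(i,d)$ a *shock* if $f_{id}>-1$. For $a\ge-1$, $\Pr(f_{id}>a)$ lies between $\beta(k/n)e^{-a}$ and twice that value. The following hold w.h.p.

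1. Every column $d$ has at most four shocks, and all $f_{id}\le\Lambda$. The failure probability is at most $q(6k\beta)^5+2k\beta$.
2. Every column $c$ has at most eight entries $e_{ic}>\Lambda/8$. The failure probability is at most $q(kq^{-1/8})^9$.
3. In every column $c$, the entries of ranks $k-3,\dots,k+1$ from the top lie in $(-1,1)$ and within $C\Lambda/k$ of each other. This follows from (4) and the fact that normalized spacings are standard exponential.
4. For every $c$, $\max_{i\in I_c}|\xi_i|\le C\sqrt\Lambda$ and $|\sum_{i\in I_c}\xi_i|\le C\sqrt{k\Lambda}$.
5. For each sign there are nine shocks $(i,d)$, in distinct rows, such that $\xi_i$ has that sign, $|\xi_i|\ge\sqrt\lambda/2$, $f_{id}\ge\Lambda/4$, and column $d$ has no other shock.

To prove item 5, note that $\Pr(\xi_i\ge\sqrt\lambda/2)\ge2e^{-\lambda/4}$ eventually, and $ne^{-\lambda/4}\ge\max(n^{3/4},nq^{-1/4})$. So w.h.p. the rows with a suitable multiplier can be split into nine groups, each of size at least $nq^{-1/4}/10$. Given $\xi$, each column $d$ independently supplies a suitable shock in a given group with probability at least $kq^{-3/4}/20$. There are $q$ columns, so w.h.p. every group receives one.

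**Effect on $T$.** Above the level $-1$, column $(c,d)$ arises from column $c$ by raising at most four entries, each to at most $\Lambda$. The sum of the top $k$ entries rises by at most $4(\Lambda+1)$. By item 3, the threshold rises by at most $C\Lambda/k$. Hence
$$T=\max_c|\Gamma_c|+O_P(\Lambda/\sqrt k)=\max_c|\Gamma_c|+o_P(\Lambda^{-1/2}).\tag{13}$$

**Effect on $T^B$.** Let $c$ maximize $|\Gamma_c^*|$. By items 2 and 5, there is a shock $(i,d)$ as in item 5 with $\xi_i\Gamma_c^*>0$ and $e_{ic}\le\Lambda/8$. Let $\Gamma_{cd}^*$ be the bootstrap sum for column $(c,d)$.

If $i\in I_c$, then $\sqrt k(\Gamma_{cd}^*-\Gamma_c^*)=\xi_i(f_{id}-e_{ic})$. Otherwise row $i$ displaces the row $i'$ of rank $k$, the threshold rises by some $s\le C\Lambda/k$, and
$$\sqrt k(\Gamma_{cd}^*-\Gamma_c^*)=\xi_i(f_{id}-e_{i'c}-1)+\xi_{i'}-s\sum_{m\in I_c}\xi_m .$$
In both cases the coefficient of $\xi_i$ is at least $\Lambda/8$. The other terms are $O(\sqrt\Lambda)$ by item 4. Thus w.h.p.
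$$T^B\ge\max_c|\Gamma_c^*|+\frac{\Lambda\sqrt\lambda}{20\sqrt k}=\max_c|\Gamma_c^*|+\frac1{20}\sqrt{\frac\psi\Lambda}.\tag{14}$$

Fix a finite $h$ with $0<h\le\liminf\sqrt\psi/10$. Since $x_q(y+h)-x_q(y)\sim h/\sqrt{8\Lambda}$, (12) and (14) give
$$\Pr\{T^B\le x_q(y+h)\mid\text{data}\}\le\Psi(y)+o_P(1).$$
Let $\Psi(y_\alpha)=1-\alpha$. For every $y<y_\alpha$, we get $c_\alpha^B>x_q(y+h)$ w.h.p. By (11) and (13),
$$\limsup\Pr(T\ge c_\alpha^B)\le1-\Psi(y_\alpha+h)<\alpha .$$
If $\psi\to\infty$, then $h$ is arbitrary and the limit is zero. ∎

## C Proof of Theorem 3

Choose $q\le\sqrt p$ so that $\Lambda=\log q$ satisfies $\Lambda/k^{1/4}\to\kappa\in(0,\infty)$. Index the coordinates by pairs $(c,d)$ and pad with repeats, as in Section B.

For $h\in\{0,1\}$, put $v_h=(k-h\sqrt k)/n$. Under $P_h$, each row has one of three types:

- *High*, with probability $v_h$: $X^{(c,d)}=e^{\varepsilon_c}$, with independent standard exponential $\varepsilon_c$.
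- *Middle*, with probability $2v_h$: $X^{(c,d)}=1/(1+2\upsilon_d)$, with independent $\upsilon_d$ uniform on $(0,1)$.
- *Low*, otherwise: all coordinates equal one variable uniform on $(0,\frac13)$.

Then $\Pr(X^{(c,d)}>x)=v_h/x$ for $x\ge\frac13$. So all indices equal one, and $b_n=0$ for large $n$.

The two laws differ only in the type probabilities. The Kullback–Leibler divergence between the two samples is therefore at most
$$n(v_0-v_1)^2\Big(\frac3{v_1}+\frac9{1-3v_1}\Big)\to3 .$$
The two error probabilities of any test between them thus sum to at least $e^{-3}/2-o(1)$ (Tsybakov, 2009, Lemma 2.6).

Let $k-r$ be the number of high rows and $m$ the number of middle rows. Then $r/\sqrt k$ converges in law to $N+h$, where $N$ is standard normal, and $m=2k+O_P(\sqrt k)$. Condition on the types, along a sequence with $r/\sqrt k\to z\ne0$ and $m=2k+O(\sqrt k)$.

If $z<0$, only high rows enter $T$. By (11), $T^2-2\Lambda+\log\Lambda$ has limit law $\Psi$.

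If $z>0$, let $y_{d,1}\le y_{d,2}\le\cdots$ be the ordered values of $\log(1+2\upsilon_{id})$ over the middle rows. Then $k(\hat\gamma_{(c,d)}-1)=A_c+Y_d$, where
$$A_c=\sum_{i\text{ high}}(\varepsilon_{ic}-1),\qquad Y_d=ky_{d,r+1}-r-\sum_{i\le r}y_{d,i}.$$

For $0\le y=O(\sqrt k)$, the event $ky_{d,r+1}\le y$ says that a binomial variable with $m$ trials and mean $m(e^{y/k}-1)/2=y+O(1)$ exceeds $r$. Since $\Lambda\to\infty$ and $\Lambda=o(r)$, binomial moderate deviations give, for fixed $x>0$,
$$\log\Pr\{\pm(ky_{d,r+1}-r)>x\sqrt{r\Lambda}\}\sim-x^2\Lambda/2 .$$
By independence over $d$, both $\max_d(ky_{d,r+1}-r)$ and $\max_d(r-ky_{d,r+1})$ equal $(1+o_P(1))\sqrt{2r\Lambda}$. In particular, $\sum_{i\le r}y_{d,i}\le ry_{d,r+1}=O_P(1)$ uniformly in $d$. Consequently
$$T=k^{-1/2}\max_c|A_c|+(1+o_P(1))\sqrt{2r\Lambda/k}.$$
As $r/k=o(1/\Lambda)$, (11) applies to the first term. The second term shifts $T^2$ by $4\kappa\sqrt z+o_P(1)$.

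Removing the conditioning, the distribution function of $T^2-2\Lambda+\log\Lambda$ under $P_h$ converges uniformly to
$$\Psi_h(y)=\mathbb E\,\Psi\big(y-4\kappa\sqrt{(N+h)_+}\big).$$
Both limits are continuous and strictly increasing, and $\Psi_1<\Psi_0$ everywhere. For small $\eta$, the two intervals $\{y:|\Psi_h(y)-(1-\alpha)|\le2\eta\}$ are therefore disjoint.

For large $n$, no value of $\hat c$ is then accurate to within $\eta$ under both laws. By the testing bound, one of the two failure probabilities is at least $e^{-3}/4-o(1)>1/100$.

Finally, transform the margins of $P_h$ to standard Pareto. This preserves ranks and is linear on $[\frac13,\infty)$. W.h.p. that interval contains the $2k$ largest values of every coordinate. So $T$, and every statistic in the restricted class, is unchanged w.h.p. This proves the last assertion. ∎

## D Proof of Theorem 4

Let $\Gamma_1,\dots,\Gamma_m$ be the values of $\sqrt k(\hat\gamma_j-1)$ for the first $m$ coordinates, and let $\Gamma_0$ be their common value for the rest. These are independent standardized sums of $k$ exponential variables. Hence $\sqrt k(\bar\gamma-1)=\Gamma_0+o_P(1)$.

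By Cramér's theorem, both $\max_{1\le j\le m}\Gamma_j$ and $-\min_{1\le j\le m}\Gamma_j$ equal $\sqrt{2\log m}+o_P(1)$. It follows that
$$T_*\ge\sqrt{2\log m}+|\Gamma_0|+o_P(1).$$

Given the data, the bootstrap statistic is the largest absolute value of $m+1$ centered Gaussian variables. With $R_{ij}$ computed at $\gamma_j^0=1$, their standard deviations are at most
$$\bar\gamma^{-1}\Big\{\Big(k^{-1}\sum_iR_{ij}^2\Big)^{1/2}+|\bar\gamma-1|\Big\}.$$
W.h.p. all $|R_{ij}|\le CL$. After truncation at that level, (4) gives
$$\max_jk^{-1}\sum_iR_{ij}^2\le1+O_P\big(\sqrt{L/k}+L^3/k\big)=1+o_P(1/L).$$
A union bound now yields
$$c_{\alpha,*}^B\le\{1+o_P(1/L)\}\sqrt{2\log\{2(m+1)/\alpha\}}=\sqrt{2\log m}+o_P(1).$$
Thus $T_*-c_{\alpha,*}^B\ge|\Gamma_0|+o_P(1)$. Since $\Gamma_0$ is asymptotically standard normal, the rejection probability tends to one. ∎
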